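# The Price of Not Enumerating Atoms: A Nearly Tight Time–Accuracy Trade-off for Robust Linear Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuo, Liu and Caramanis make Conditional Gradient (CG) methods robust by estimating the cost of each atom with a one-dimensional robust mean estimator. Their oracle needs tail assumptions only along the atoms, but it visits the whole atom set $\mathcal A$. We determine how much of this enumeration can be avoided on polytopes where ordinary linear minimization is easy.

Suppose the atoms lie in $\{0,1\}^d$ and have at most $L$ ones, each atom's cost has variance at most $\sigma^2$, and an $\epsilon$ fraction of the samples is corrupted. Under the randomized Exponential Time Hypothesis, selecting an atom within $\kappa\sigma\sqrt\epsilon$ of the best takes time $|\mathcal A|^{\Omega(1/(\kappa^4\log L))}$. This holds on a product of simplices, with any number of samples. Conversely, time $d^{O(1+L/\kappa^4)}$ suffices on flow, matroid and matching polytopes. The two exponents agree up to a factor $O(\log L)$ along the whole trade-off. So enumeration is nearly unavoidable at the accuracy of the original oracle, and polynomial time loses a factor $L^{1/4}$, up to a logarithm.

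## 1 Introduction

We consider the structured estimation problem

$$\beta^*=\arg\min_\beta\ \mathbb E\,f_\beta(x,y)\qquad\text{s.t.}\quad\beta\in\operatorname{conv}(\mathcal A),\tag{1}$$

where $\mathcal A\subset\mathbb R^d$ is a finite set of atoms. CG methods access the constraint through a Linear Minimization Oracle (LMO). They are useful on flow, matroid and matching polytopes because the LMO is fast there, although the number of atoms is huge.

For corrupted data, Zhuo, Liu and Caramanis [ZLC20] introduce a Robust Linear Minimization Oracle (RLMO). It estimates the mean of $\langle a,g\rangle$ robustly for every atom $a$, where $g$ is a stochastic gradient, and returns the atom with the smallest estimate. Its sample complexity is logarithmic in $|\mathcal A|$, and its analysis uses only the tails of the variables $\langle a,g\rangle$. However, its running time is proportional to $|\mathcal A|$. To find a robust shortest path, it lists all paths.

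Can the fast LMO replace this enumeration? We show that it can do so only at a loss in accuracy, and we find the rate of exchange.

**Contributions.** Measure the error as $\kappa\sigma\sqrt\epsilon$, so that RLMO has $\kappa=O(1)$.

- We prove a time lower bound of $|\mathcal A|^{\Omega(1/(\kappa^4\log L))}$ for all algorithms, under a standard worst-case hypothesis (Section 4.1). The feasible set is a product of $L$ simplices, whose LMO takes linear time. A version of the bound holds under the sub-exponential assumption in the corruption theorem of [ZLC20].
- We give an algorithm with $\kappa=O((L/t)^{1/4})$ and running time $d^{O(t)}$, for every $1\le t\le L$ (Sections 3 and 4.2).
- Together, these results determine the trade-off up to one logarithm, from polynomial time to full enumeration (Section 4.3).

**Related work.** Lower bounds for CG methods usually count LMO calls [Jag13, Lan13], and analyses of inexact CG take the oracle error as given [Hu26]. We ask what it costs to make that error small. Statistical rates for robust estimation in general norms and under constraints are studied in [DL21, PPN26].

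Computational lower bounds for robust sparse mean estimation use statistical queries [DKS17] or variants of planted clique [BB20]. Those gaps close once there are polynomially many samples. The closest worst-case result is by Hopkins and Li [HL19]. They show that certifying the conditions used by robust mean estimators is hard under small-set expansion. For estimation itself they need a new, unique-solution variant of that hypothesis. We also need uniqueness, and we obtain it from a standard hypothesis. We know of no earlier time–accuracy lower bound for robust atom selection.

Our agreement argument descends from the plane test of Raz and Safra [RS97]. Our encoding uses row-and-column checks as in [PS94, AHIV17], with vector-valued symbols as in [GLRSW24]. Strong ETH lower bounds are known for constraint satisfaction with few variables [DM18, BKM25]. They do not give the property needed here, that every wrong answer scatters even on a satisfiable instance. The new step is to group hyperplanes into orbits of a shift of prime order. This keeps the exponent $4$ throughout the trade-off.

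Our algorithm is built mostly from known ideas. Steinhardt, Charikar and Valiant [SCV18] reduce robust mean estimation in a norm to approximate variance maximization. We implement that reduction with a filter [DKK+17]. The variance search extends the single-column $\sqrt k$-approximation for sparse PCA [CPR15] by Maurey's sampling argument. A similar trade-off, supported by low-degree evidence, is known for sparse PCA in spiked models [DKWB24].

## 2 Preliminary

### 2.1 Notation

Norms are Euclidean, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants. Atoms lie in $\{0,1\}^d$, have at most $L$ ones, and are identified with subsets of $[d]$. We use two kinds of atom sets.

- A **path family** consists of the source-to-sink paths of a directed acyclic graph with $d$ edges.
- A **down-closed family** is closed under taking subsets and comes with an LMO. Examples are the matchings of a graph and the independent sets of a matroid.

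The set $\mathcal A_{L,W}$ has $L$ blocks of $W$ coordinates, and an atom picks one coordinate from each block. Thus $d=LW$ and $|\mathcal A_{L,W}|=W^L$. It is the path family of a chain with parallel edges. Its convex hull is a product of simplices and satisfies Assumption 1 of [ZLC20].

A variable $Y$ is $\nu$-sub-exponential if $\mathbb E e^{\theta(Y-\mathbb EY)}\le e^{\theta^2\nu^2/2}$ for $|\theta|\le1/\nu$.

### 2.2 Corruption Model and Atom Selection

Let $g\in\mathbb R^d$ have mean $G$ and finite covariance. In an **$\epsilon$-corrupted sample**, an adversary replaces at most $\epsilon n$ of $n$ independent copies of $g$. Throughout, $\epsilon\in(0,1/200]$ is rational. The **regret** of an atom $a$ is $\langle G,a\rangle-\min_{a'\in\mathcal A}\langle G,a'\rangle$.

**Definition 1 ($\kappa$-accurate selector).** A selector is given $\mathcal A,\epsilon,\sigma$. It chooses $n$, receives an $\epsilon$-corrupted sample of size $n$, and outputs an atom. It is $\kappa$-accurate if its regret is at most $\kappa\sigma\sqrt\epsilon$ with probability at least $2/3$ whenever

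$$\operatorname{Var}\langle a,g\rangle\le\sigma^2\quad\text{for all }a\in\mathcal A.\tag{2}$$

The Robust Atom Selection Condition (RASC) of [ZLC20] bounds the sum of two nonnegative terms: this regret, and the corresponding error of the away atom. A lower bound for selectors therefore applies to any procedure that establishes RASC.

**Proposition 1 (Accuracy of enumeration).** With $n\ge C\log(2|\mathcal A|)/\epsilon$, RLMO with the median of means is $26$-accurate.

This is the argument of [ZLC20], with heavy tails and corruption treated together. We include the proof in Appendix A.

### 2.3 Complexity Assumption

The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta_0N})$. We use two published results.

- If 3-SAT, with the promise of at most one solution, has randomized algorithms with time $O(2^{\delta N})$ for every $\delta>0$, then so does 3-SAT [CIKP08].
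- For every $\eta>0$, a 3-CNF can be rewritten in time $2^{\eta N}\operatorname{poly}(N)$ as a disjunction of at most $2^{\eta N}$ 3-CNFs on the same variables, in each of which every variable occurs at most $B(\eta)$ times [IPZ01].

The rewriting preserves the promise. This gives the following fact.

**Fact 1.** Under rETH there are $\delta,B>0$ with the following property. No bounded-error randomized algorithm with time $O(2^{\delta N})$ decides satisfiability of 3-CNFs that have at most one solution and at most $B$ occurrences of each variable.

## 3 Algorithm Design

The algorithm looks for two atoms whose cost difference has large empirical variance. It then lowers the weights of the samples responsible. Given vectors $w_1,\dots,w_d$, write $w(x)=\sum_ex_ew_e$.

**Lemma 1 (Variance search).** Let $\mathcal A$ be a path family or a down-closed family, and let $1\le t\le L$ be an integer. Given $w_1,\dots,w_d\in\mathbb R^n$, one can find atoms $b,b'$ with

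$$\max_{a,a'\in\mathcal A}\|w(a-a')\|\le2(L/t)^{1/4}\,\|w(b-b')\|$$

using $(2d+1)^t\operatorname{poly}(d,n)$ arithmetic operations and LMO calls.

The search enumerates $t$ coordinates and lets the LMO complete them to atoms.

**Algorithm 1 (Filtered LMO).** The input is $g_1,\dots,g_n$, $\sigma$ and $t$. Start with all weights $\omega_i=1$.

1. Let $\widehat G$ be the weighted mean of the samples. Set $w_e=\big(\sqrt{\omega_i/n}\,(g_i-\widehat G)_e\big)_{i\le n}$.
2. Find $b,b'$ by Lemma 1, and put $x=b-b'$.
3. If $\|w(x)\|\le10\sigma$, return an atom minimizing $\langle\widehat G,\cdot\rangle$.
4. Otherwise let $\tau_i=\langle x,g_i-\widehat G\rangle^2$. Multiply each $\omega_i$ by $1-\tau_i/\max_{j:\omega_j>0}\tau_j$, and go to step 1.

## 4 Theoretical Analysis

We state the lower bound first, then the guarantee for Algorithm 1, and then compare them. The proofs are in the appendices.

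### 4.1 Lower Bound for Robust Atom Selection

**Theorem 1 (Time needed for a given accuracy).** Assume rETH. There is $c>0$ such that the following holds. Fix $\epsilon$, $L\ge2$ and $\kappa\ge1$, and suppose that

$$\gamma:=\frac{c}{\kappa^4\log L}\ \ge\ \frac1L .$$

**A.** No $\kappa$-accurate selector for the sets $\mathcal A=\mathcal A_{L,W}$ runs in time $O(|\mathcal A|^\gamma)$ as $W\to\infty$.

**B.** Suppose instead that every $\langle a,g\rangle$ is promised to be $\nu$-sub-exponential. No algorithm with that running time achieves regret at most $\frac1{40}\nu\epsilon\log\kappa$ with probability $2/3$.

Both parts also hold for the down-closure of $\mathcal A_{L,W}$. This is a partition matroid, and it is also the set of matchings in a forest of stars.

The constant in $O(\cdot)$ may depend on $L,\kappa,\epsilon$. Since $L$ is fixed, the theorem concerns the regime $|\mathcal A|=\operatorname{poly}(d)$ of [ZLC20], and it bounds the degree of the polynomial running time. The condition $\gamma\ge1/L$ only says that this time is enough to read a sample.

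Here is the idea of the proof. An atom claims to list pieces of a polynomial that encodes a satisfying assignment. The pieces vote on the values of the polynomial, with $\Delta\asymp\kappa^2$ votes at each point. A sample picks random point–value pairs and charges each atom for its votes on them. The outliers are the samples that happen to pick a true value, so the data can be generated without knowing the solution.

On clean samples the true atom costs nothing, while a mostly wrong atom has mean cost of order $\epsilon\Delta$. The main work is to show that wrong votes rarely coincide, for every atom. This gives $\sigma^2=O(\epsilon\Delta)$, so the regret of a mostly wrong atom is of order $\sqrt\Delta\cdot\sigma\sqrt\epsilon$.

### 4.2 Guarantee for the Filtered LMO

**Theorem 2 (Accuracy within a given time).** Let $\mathcal A$ be a path family or a down-closed family, and let $1\le t\le L$ be an integer. Assume one of the following.

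**A.** Condition (2) holds and $n\ge Cd\log(2d)/\epsilon$.

**B.** Every $\langle a,g\rangle$ is $\sigma$-sub-exponential and $n\ge C\log^3(2n|\mathcal A|)/\epsilon$.

Then, with probability at least $0.9$, Algorithm 1 stops after $(2d+1)^t\operatorname{poly}(d,n)$ operations and LMO calls, and

$$\max_{a,a'\in\mathcal A}|\langle\widehat G-G,a-a'\rangle|\le50\,(L/t)^{1/4}\sigma\sqrt\epsilon .$$

The same quantity therefore bounds the regret of the output. It also bounds the error of an away atom chosen with $\widehat G$.

### 4.3 The Time–Accuracy Trade-off

**Corollary 1 (Matching bounds).** Assume rETH, fix $\epsilon$, and consider $\mathcal A=\mathcal A_{L,W}$ with $W\ge L$.

**A.** For $50\le\kappa\le(cL/\log L)^{1/4}$, let $\gamma^*$ be the infimum of the exponents $\gamma'$ for which some $\kappa$-accurate selector runs in time $O(|\mathcal A|^{\gamma'})$. Then

$$\frac{c}{\kappa^4\log L}\ \le\ \gamma^*\ \le\ \frac C{\kappa^4}.$$

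**B.** For $1\le t\le cL/\log L$, every $\kappa$-accurate selector with running time $f(L)\,d^t$ has $\kappa\ge(cL/(t\log L))^{1/4}$, whatever the function $f$. Time $d^{O(t)}$ suffices for $\kappa=50(L/t)^{1/4}$.

*Proof.* The lower bounds are Theorem 1-A, with $\gamma=t/L$ in part B. The upper bounds are Theorem 2-A, applied with $\lceil50^4L/\kappa^4\rceil$ and $\lceil t\rceil$ respectively. In part A we also use $d\le W^2$. ∎

Three limits should be noted. We have not removed the factor $\log L$. Theorem 2 covers the two stated families, and not every polytope satisfying Assumption 1 of [ZLC20]. Finally, Theorem 1 concerns assumptions made along the atoms. It does not apply to guarantees stated through the operator norm of the covariance, which Euclidean robust mean estimation attains with polynomial time and samples.

## A Appendix: Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

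Use $K=\lceil8\epsilon n+32\log(10|\mathcal A|)\rceil\le10\epsilon n$ groups, each with at least $1/(20\epsilon)$ samples. Fix an atom. By Chebyshev's inequality, a clean group mean is within $13\sigma\sqrt\epsilon$ of its expectation with probability at least $7/8$. By Hoeffding's inequality, more than $K/4$ groups fail with probability at most $e^{-K/32}$.

The adversary touches at most $K/8$ groups. So with probability at least $0.9$, the median is within $13\sigma\sqrt\epsilon$ for every atom. The regret is at most twice this. ∎

### A.2 Proof of Lemma 1

**Step 1.** We find atoms $b,b'$ and vectors $w'_e$ such that $w'(a)-w(a)$ is the same for all atoms, and

$$\sum_{e\in a}\|w'_e\|^2\le3\|w(b-b')\|^2\quad\text{for all }a\in\mathcal A.\tag{3}$$

For a down-closed family, take $w'=w$. Use the LMO to find the atom $a$ maximizing $\sum_{e\in a}\|w_e\|^2$. Choose signs greedily so that $\|\sum_{e\in a}\pm w_e\|^2\ge\sum_{e\in a}\|w_e\|^2$. Let $b$ and $b'$ be the two sign classes.

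For a path family, delete the vertices that lie on no source-to-sink path. Working backwards from the sink, we define a random path from each vertex $u$ to the sink. Let $m_u$ be the mean of its image under $w$, and $V_u$ the mean squared distance of that image from $m_u$. For an edge $e=(u,u')$ put $y_e=w_e+m_{u'}$. If the first edge has distribution $\pi$, then

$$m_u=\sum_e\pi_ey_e,\qquad V_u=\sum_{e=(u,u')}\pi_e\big(V_{u'}+\|y_e-m_u\|^2\big).$$

As a function of $\pi$, $V_u$ is a concave quadratic. Its Frank–Wolfe gap is $\max_e(V_{u'}+\|y_e-m_u\|^2)-V_u$. Its curvature constant is $2\max\|y_e-y_{e'}\|^2$, which is at most eight times its maximum. Within $k$ steps, the Frank–Wolfe method reaches a gap of $O(1/k)$ times the curvature constant [Jag13]. So $O(L)$ steps give a distribution $\pi$ with

$$V_{u'}+\|y_e-m_u\|^2\le(1+1/L)V_u\quad\text{for every }e=(u,u').$$

Let $o$ be the source, and set $w'_e=y_e-m_u$. Telescoping along a path $a$ gives $w'(a)=w(a)-m_o$ and $\sum_{e\in a}\|w'_e\|^2\le3V_o$.

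The method of conditional expectations finds a path $b$ with $\|w(b)-m_o\|^2\ge V_o$. Let $b'$ minimize $\langle w(b)-m_o,w(\cdot)\rangle$. Since $m_o$ is an average of images of paths, $\langle w(b)-m_o,w(b')-m_o\rangle\le0$. Hence $\|w(b-b')\|^2\ge V_o$, which proves (3).

**Step 2.** For every sum $y$ of $t$ vectors from $\{0\}\cup\{\pm w'_e\}$, find the atoms that maximize and minimize $\langle y,w(\cdot)\rangle$. Among these pairs and the pair from Step 1, return the one whose images are farthest apart. Call that distance $R'$.

Let $\xi=w(a-a')$ attain the true maximum $R$. After padding with zeros, $\xi$ is a sum of $2L$ vectors from $\{0\}\cup\{\pm w'_e\}$. By (3), their squared norms add up to at most $6R'^2$. Draw $t$ of them independently and uniformly, and let $y$ be their sum multiplied by $2L/t$. Then

$$\mathbb Ey=\xi,\qquad\mathbb E\|y\|^2\le R^2+12LR'^2/t.$$

Every outcome is a multiple of an enumerated vector, so $\langle y,\xi\rangle\le R'\|y\|$. Taking expectations gives $R^4\le R'^2R^2+12(L/t)R'^4$. Therefore $R^2\le4\sqrt{L/t}\,R'^2$. ∎

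### A.3 Proof of Theorem 2

Below, $x$ ranges over differences of atoms.

**A good subset.** We first show that, with probability at least $0.9$, the clean sample has an index set $S_0$ of size at least $(1-\epsilon)n$ such that for all $x$,

$$\frac1n\sum_{S_0}\langle x,g_i-G\rangle^2\le8\sigma^2,\qquad\Big|\frac1n\sum_{S_0}\langle x,g_i-G\rangle\Big|\le2\sigma\sqrt\epsilon .$$

In case A, let $\Sigma$ be the covariance. Write $g_i-G=\Sigma^{1/2}\zeta_i$, with $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i\zeta_i^\top\preceq I$. Let $S_0=\{i:\|\zeta_i\|^2\le100d/\epsilon\}$. Each index is excluded with probability at most $\epsilon/100$, so Markov's inequality gives the size bound with probability $0.99$.

By the matrix Chernoff inequality [Tro12], $\sum_{S_0}\zeta_i\zeta_i^\top\preceq2nI$ except with probability $d(e/4)^{n\epsilon/(100d)}$. The vector $\frac1n\sum_{S_0}\zeta_i$ has an expectation of norm at most $\sqrt\epsilon/10$ and total variance at most $d/n$. So its norm is at most $\sqrt\epsilon$ with probability $0.99$. The claim follows from $\|\Sigma^{1/2}x\|\le2\sigma$.

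In case B, take $S_0=[n]$. With probability $0.99$, all $|\langle a,g_i-G\rangle|$ are at most $C\sigma\log(2n|\mathcal A|)$. Apply the scalar Chernoff bound to the squares truncated at this level, and Bernstein's inequality to the means. A union bound gives empirical second moment at most $2\sigma^2$ and mean error at most $\sigma\sqrt\epsilon$ for every atom. The triangle inequality gives the claim.

Now remove the corrupted indices from $S_0$. By Cauchy–Schwarz, the remaining set $S$ satisfies $|S|\ge(1-2\epsilon)n$ and

$$\frac1n\sum_{S}\langle x,g_i-G\rangle^2\le9\sigma^2,\qquad\Big|\frac1n\sum_{S}\langle x,g_i-G\rangle\Big|\le5\sigma\sqrt\epsilon .\tag{4}$$

**The filter.** We show by induction that the weight removed from $S$ never exceeds the weight removed outside $S$. The latter is at most $2\epsilon n$.

Assume that this holds at the start of a round. Split the identity $\sum_i\omega_i\langle x,g_i-\widehat G\rangle=0$ over $S$ and its complement. By (4) and Cauchy–Schwarz,

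$$(1-4\epsilon)|\langle x,\widehat G-G\rangle|\le5\sigma\sqrt\epsilon+3\sigma\sqrt{2\epsilon}+\sqrt{2\epsilon}\,\|w(x)\|.$$

Hence

$$|\langle x,\widehat G-G\rangle|\le\sqrt\epsilon\,\big(10\sigma+2\|w(x)\|\big).\tag{5}$$

If step 4 is reached, the chosen $x$ has $\|w(x)\|>10\sigma$. Then (4) and (5) give

$$\Big(\frac1n\sum_S\omega_i\tau_i\Big)^{1/2}\le3\sigma+|\langle x,\widehat G-G\rangle|\le0.52\,\|w(x)\|.$$

Since $\frac1n\sum_i\omega_i\tau_i=\|w(x)\|^2$, less than half of the weight removed in this round comes from $S$. This completes the induction.

Each round sets some weight to zero, so there are at most $n$ rounds. At termination, Lemma 1 gives $\|w(x)\|\le20(L/t)^{1/4}\sigma$ for all $x$. Substituting in (5) proves the theorem. ∎

## B Appendix: A Canonical Encoding of Satisfying Assignments

Let $\Delta\ge5$ be a prime, and let $q\ge14\Delta$ be a power of $\Delta$. Let $\mathbb F$ be the field with $q$ elements and $J$ its prime subfield. Put

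$$h=\lfloor q/(14\Delta)\rfloor,\qquad D=7h,\qquad\text{so that}\quad2D\Delta\le q.\tag{6}$$

Let $\mathcal Z$ be the space of univariate polynomials over $\mathbb F$ of degree at most $3$. We call its elements **points**, and use the coordinates $z_i=z(i)$ for $i=0,1,2,3$. For $v\in\mathbb F$ and $j,k\in J$, define

$$H_{v,j}=\{z\in\mathcal Z:z(j)=v\},\qquad T_kz=z(\cdot+k).$$

Any four of the functionals $z\mapsto z(j)$ are linearly independent. The maps $T_k$ form a linear action of the additive group of $J$, and $T_kH_{v,j}=H_{v,j-k}$.

Degree means total degree unless a variable is named. The polynomials on $\mathcal Z$ used below have degree less than $q$, so they are determined by their values. We use two standard facts about a nonzero polynomial of degree $e<q$ on an affine space. It vanishes on at most $e$ hyperplanes of that space, and on at most an $e/q$ fraction of its points. Both facts also hold for vector-valued polynomials.

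A **label** for $v\in\mathbb F$ is a tuple $\ell_v=(\ell_{v,j})_{j\in J}$ of polynomials $\ell_{v,j}:H_{v,j}\to\mathbb F^r$ of degree at most $D$. The **view** of $P:\mathcal Z\to\mathbb F^r$ at $v$ is the tuple $(P|_{H_{v,j}})_{j\in J}$.

**Lemma 2 (Encoding).** Fix $\Delta$ and $q$. Let $\varphi$ be a formula as in Fact 1, with $N$ large. A randomized polynomial-time procedure, which reports failure with probability at most $0.01$, produces $r=O(N/h^4)$ and a polynomial-time test on labels. Call a label *admissible* if it passes the test. Then:

1. If $\varphi$ is satisfiable, there is a polynomial $P^*$ of degree at most $D$ all of whose views are admissible.
2. If a polynomial $P$ of degree at most $2D$ has admissible views at more than $2D$ values of $v$, then $\varphi$ is satisfiable and $P=P^*$.

A label has at most $C_0\Delta^2N(\log q)/q$ bits, where $C_0$ depends only on $B$.

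*Proof.* **The table.** Fix $I\subset\mathbb F$ with $|I|=h$. Assign each variable and each clause an independent uniform element of $I$. Each occurrence of a variable in a clause then falls in a cell of $I^2$.

The number of occurrences in a cell has mean at most $Bn_0$ and variance at most $(B+2)Bn_0$, where $n_0=N/h^2$. By Chebyshev's inequality and a union bound, all cells have at most $2Bn_0$ occurrences with probability $1-O(h^4/N)$. Otherwise we report failure.

Let $r_0=\lceil2BN/h^4\rceil$ and consider tables $X:I^4\to\mathbb F^{r_0}$. Give each occurrence in cell $(i,i')$ its own scalar slot among those with $(z_0,z_1)=(i,i')$. Fixing one coordinate leaves a slice with $M=h^3r_0$ slots. We impose the following equations.

- On the slice $z_0=i$ there is one equation for each slot $y$. It is $y=0$ for an unused slot, $y(y-1)=0$ for the first occurrence of a variable, and $y-y_{\rm first}=0$ for a later occurrence.
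- On the slice $z_1=i$ there is one equation for each clause assigned to $i$. It says that the product of the negations of the clause's literals is zero.

After padding with zeros, these equations form maps $\Gamma^0_i,\Gamma^1_i:\mathbb F^M\to\mathbb F^M$ of degree at most $3$. A table satisfies all of them exactly when it records a satisfying assignment. So at most one table does.

**The polynomial.** For $b\in\{0,1\}$, write $[X]^b_v$ for the $M$ values of a polynomial $X$ at the points with $z_b=v$ and the other three coordinates in $I$. Let $\delta_i$, $i\in I$, be the Lagrange basis on $I$.

Given the satisfying table, extend it to the polynomial $X$ of degree less than $h$ in each coordinate. Let $Y^b$ be the unique polynomial that has degree less than $h$ in each coordinate other than $z_b$ and satisfies

$$[Y^b]^b_v=\sum_{i\in I}\delta_i(v)\,\Gamma^b_i\big([X]^b_v\big)\tag{7}$$

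as an identity in $v$. Its degree in $z_b$ is at most $4(h-1)$, and it vanishes whenever $z_b\in I$. Set $P^*=(X,Y^0,Y^1)$ and $r=3r_0$. The degree of $P^*$ is at most $7h=D$.

**The test.** For each $j\in\{0,1,2,3\}$, read $\ell_{v,j}$ as a triple $(X,Y^0,Y^1)$ of polynomials in the three coordinates other than $z_j$. Check that:

- (a) each has degree less than $h$ in each coordinate, except that $Y^b$ is exempt in $z_b$;
- (b) if $j\ne b$, then $Y^b$ vanishes whenever $z_b\in I$;
- (c) if $j=b$, then (7) holds at $v$.

The views of $P^*$ pass, which proves item 1.

Now let $P=(X,Y^0,Y^1)$ be as in item 2. Suppose (a) forbids the power $z_i^e$ in some component, and choose $j\in\{0,1,2,3\}\setminus\{i\}$. The coefficient of $z_i^e$ vanishes for more than $2D$ values of $z_j$, so it is zero. Thus the degree bounds in (a) hold for $P$ itself. The same argument shows that $Y^b$ vanishes whenever $z_b\in I$.

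Both sides of (7) now have degree at most $2D$ in $v$, so (c) makes (7) an identity. At $v=i\in I$ it reads $0=\Gamma^b_i([X]^b_i)$. Hence $X|_{I^4}$ is the satisfying table. The degree bounds and (7) then force $P=P^*$.

Finally, a label consists of at most $\Delta r(D+1)^3=O(\Delta N/h)$ field elements, and $h\ge q/(28\Delta)$. ∎

## C Appendix: Wrong Votes Do Not Coincide

Assign admissible labels $\ell_v$ to some or all $v\in\mathbb F$. A **voter** is a pair $(v,j)$ with $v$ labelled and $j\in J$. We call $j$ its **class**. At each point $z\in H_{v,j}$, this voter votes for the symbol

$$A_{v,j}(z)=\big(\ell_{v,j-k}(T_kz)\big)_{k\in J}\in(\mathbb F^r)^J.\tag{8}$$

The map $A_{v,j}$ has degree at most $D$, and it determines the whole label $\ell_v$. Each point receives at most one vote from each class, hence at most $\Delta$ votes. Let $m_{z,s}$ be the number of votes for the symbol $s$ at $z$.

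If $\varphi$ is satisfiable, the **true symbol** at $z$ is $s^*(z)=(P^*(T_kz))_{k\in J}$, and the **true label** of $v$ is the view of $P^*$. Every other symbol or label is **wrong**. If $\varphi$ is unsatisfiable, all symbols and labels are wrong. True labels vote only for true symbols.

**Lemma 3 (Scattering).** For every assignment of admissible labels,

$$\sum_{z\in\mathcal Z}\ \sum_{s\text{ wrong at }z}m_{z,s}^2\le13\,\Delta q^4 .$$

For comparison, the sum equals $\Delta q^4$ when all $\Delta$ votes at every point are wrong and distinct.

*Proof.* Let $\mathcal V$ be the set of voters with wrong labels. It has at most $\Lambda=\Delta q$ members, and at most $q$ in each class. The hyperplanes of two voters from different classes meet in a plane. Call the two voters **adjacent** if their maps (8) agree on this plane, and **in conflict** otherwise. Voters from the same class are neither.

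**Step 1: two voters in conflict have at most $D$ common neighbors.** The difference of their maps is a nonzero polynomial of degree at most $D$ on their common plane. A common neighbor belongs to a third class. Its hyperplane cuts the plane in a line, and the difference vanishes on that line. Different neighbors give different lines, because any four evaluation functionals are independent. There are at most $D$ such lines.

**Step 2: a set $K\subset\mathcal V$ with no conflicts has $|K|\le2q$.** Suppose that $|K|>2q$.

*We first glue the maps of $K$ into one polynomial.* By (6), there are two classes $j_0,j_1$ that each contain more than $2D$ members of $K$. Choose linear coordinates on $\mathcal Z$ that include $z(j_0)$ and $z(j_1)$. Take $D+1$ members of class $j_0$ and interpolate their maps in the coordinate $z(j_0)$. This gives a polynomial $Q=(Q_k)_{k\in J}$ of degree at most $2D$, and of degree at most $D$ in $z(j_0)$.

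Consider a member of $K$ in class $j_1$. On its hyperplane, its map agrees with $Q$ for $D+1$ values of $z(j_0)$, hence everywhere. Now consider any member of $K$ outside class $j_1$. Its map agrees with $Q$ on more than $2D$ parallel planes, hence everywhere on its hyperplane. So $Q$ extends the map of every member of $K$. Put $P_k=Q_k\circ T_{-k}$. By (8),

$$P_k|_{H_{v,j-k}}=\ell_{v,j-k}\qquad\text{for all }(v,j)\in K,\ k\in J.\tag{9}$$

*We next show that all the $P_k$ are equal.* At most $q$ members of $K$ are alone in their value of $v$. So more than $q\ge2D\Delta$ members $(v,j)$ have a partner $(v,j+\rho)\in K$ with $\rho\ne0$. Some single $\rho$ works for more than $2D$ of them.

For each of these members and each $k$, apply (9) to $(v,j)$ with index $k$, and to $(v,j+\rho)$ with index $k+\rho$. This shows that $P_k=P_{k+\rho}$ on $H_{v,j-k}$. For fixed $k$ these are more than $2D$ distinct hyperplanes, so $P_k=P_{k+\rho}$ everywhere. Since $\Delta$ is prime, $\rho$ generates $J$. Thus all the $P_k$ equal one polynomial $P$.

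By (9), $\ell_v$ is the view of $P$ for every $v$ that appears in $K$. There are at least $|K|/\Delta>2D$ such $v$. By Lemma 2, $\varphi$ is satisfiable and $P=P^*$. These labels are therefore true, which contradicts $K\subset\mathcal V$.

**Step 3: there are at most $11q\Lambda$ ordered adjacent pairs.** Let $u$ be a voter whose neighborhood $U$ has size $e_u\ge8q$. Call a member of $U$ *calm* if it has at most $e_u/8$ conflicts in $U$. Its class has at most $q\le e_u/8$ members, so a calm voter has at least $3e_u/4$ neighbors in $U$.

Two calm voters thus have at least $e_u/2>D$ common neighbors. By Step 1 they are not in conflict. By Step 2, at most $2q\le e_u/4$ members of $U$ are calm. Hence $U$ contains at least $e_u^2/16$ ordered conflicting pairs.

By Step 1, each conflicting pair lies in at most $D$ neighborhoods. So $\sum_{u:e_u\ge8q}e_u^2\le16D\Lambda^2$. Cauchy–Schwarz and the bound $D\Lambda\le q^2/2$ give

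$$\sum_ue_u\le8q\Lambda+4\Lambda\sqrt{D\Lambda}\le11q\Lambda .$$

**Step 4: counting.** The sum in the lemma counts ordered pairs of voters in $\mathcal V$, together with a point at which both cast the same wrong vote. A voter paired with itself contributes at most $q^3$. An adjacent pair contributes at most $q^2$, and a conflicting pair at most $Dq$. Distinct voters from one class contribute nothing. By (6), the total is at most

$$\Lambda q^3+11\Lambda q^3+\Lambda^2Dq\le13\Delta q^4.\qquad∎$$

## D Appendix: Proof of Theorem 1

Suppose that an algorithm as in part A or part B exists. We use it to contradict Fact 1.

Let $\Delta$ be the least prime greater than $3200\kappa^2$, so $\Delta=O(\kappa^2)$. Let $q$ be the least power of $\Delta$ that is at least $14\Delta L$. Taking $c\le1/2$, the hypothesis gives $\kappa^4\le L$. Since $q\le14\Delta^2L$, we have $\log q=O(\log L)$. Given $\varphi$, apply Lemma 2, and reject if it reports failure.

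**The atoms.** Partition $\mathbb F$ into $L$ nonempty blocks of size at most $2q/L$. An *option* for a block assigns an admissible label to each of its elements. Each block has at most

$$W=2^{\lceil2C_0\Delta^2N(\log q)/L\rceil}$$

options. Pad every block to exactly $W$ with *dummy* options, which cast no votes. An atom $a\in\mathcal A_{L,W}$ is now an assignment of labels as in Appendix C. Write $m_{z,s}(a)$ for its vote counts. For large $N$,

$$\log_2|\mathcal A_{L,W}|\le C_1\kappa^4N\log L,\tag{10}$$

where $C_1$ depends only on $B$. The number of symbols is at most $W$.

**The samples.** Let $u_{z,s}\in\mathbb R^d$ record how many votes each option casts for $s$ at $z$, so that $\langle a,u_{z,s}\rangle=m_{z,s}(a)$. Let $u_0$ equal $\Delta$ on dummy options and $0$ elsewhere. Let $\chi_{z,s}$ be independent Bernoulli variables with mean $\lambda=\epsilon/(10q^4)$. We give the algorithm independent copies of

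$$\widetilde g=u_0+\sum_{z,s}\chi_{z,s}\,u_{z,s},$$

together with the parameter $\sigma^2=2\epsilon\Delta$ in part A, or $\nu=2\Delta/\log\Delta$ in part B. We stop it at its time bound. We accept $\varphi$ exactly when it outputs an atom $a$ with

$$\sum_{z,s}m_{z,s}(a)^2>13\Delta q^4.\tag{11}$$

If $\varphi$ is unsatisfiable, Lemma 3 shows that we never accept. From now on, assume that it is satisfiable.

**The data are a corrupted sample.** Define the clean vector

$$g=u_0+\sum_z\sum_{s\ne s^*(z)}\chi_{z,s}\,u_{z,s}.$$

There are $q^4$ true pairs, so $\Pr[\widetilde g\ne g]\le\epsilon/10$. The variables $\chi_{z,s^*(z)}$ are independent of $g$, so the law of $\widetilde g$ is in fact a Huber contamination of the law of $g$. For any sample size $n$, Markov's inequality shows that at most $\epsilon n$ samples are altered, with probability at least $0.9$.

**The promises hold.** By Lemma 3, every atom satisfies

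$$\operatorname{Var}\langle a,g\rangle\le\lambda\sum_z\sum_{s\ne s^*(z)}m_{z,s}(a)^2\le1.3\,\epsilon\Delta\le\sigma^2 .$$

For part B, use the bound $\log\mathbb Ee^{x(\chi-\lambda)}\le\lambda(e^x-1-x)\le\lambda x^2e^{|x|}/2$. If $|\theta|\le1/\nu$, then $|\theta|\,m_{z,s}(a)\le\frac12\log\Delta$. Hence

$$\log\mathbb Ee^{\theta\langle a,g-G\rangle}\le\frac{\theta^2}2\sqrt\Delta\cdot1.3\,\epsilon\Delta\le\frac{\theta^2\nu^2}2,$$

where the last step uses $\log^2\Delta\le4\sqrt\Delta$.

**Small regret implies acceptance.** All entries of $g$ are nonnegative, and the atom made of true labels has cost $0$. So the regret of $a$ is $\langle G,a\rangle$. By the choice of $\Delta$, both $\kappa\sigma\sqrt\epsilon$ and $\frac1{40}\nu\epsilon\log\kappa$ are less than $\epsilon\Delta/40$. With probability at least $2/3-0.1$, the output therefore satisfies $\langle G,a\rangle<\epsilon\Delta/40$. In particular, it uses no dummy option.

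If $\ell_v$ is wrong, each of the $\Delta$ maps $A_{v,j}$ differs from the true one. Each then casts at least $(1-D/q)q^3\ge q^3/2$ wrong votes. So every wrong label adds at least $\lambda\Delta q^3/2=\epsilon\Delta/(20q)$ to $\langle G,a\rangle$.

It follows that more than $q/2$ labels are true. These cast more than $\Delta q^4/2$ true votes. By Cauchy–Schwarz,

$$\sum_zm_{z,s^*(z)}(a)^2\ge\Delta^2q^4/4>13\Delta q^4 .$$

Thus (11) holds. Allowing for failure in Lemma 2, we accept a satisfiable formula with probability more than $1/2$. Two independent runs raise this above $2/3$.

**Running time.** The parameters $L,\kappa,\epsilon$ are fixed, and $W$ is exponential in $N$. Building the options, drawing one sample and checking (11) each take time $O(W^3)$. The algorithm reads at most $O(|\mathcal A|^\gamma)$ samples, and $W=|\mathcal A|^{1/L}\le|\mathcal A|^\gamma$. By (10), the total time is

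$$O(|\mathcal A|^{4\gamma})\le O(2^{4cC_1N}).$$

For $c<\delta/(4C_1)$, this contradicts Fact 1.

**The down-closure.** Subtract $\Delta$ from every coordinate of every sample. Up to a constant common to all atoms, leaving a block empty now costs the same as choosing a dummy option. The centered costs are unchanged, and the number of atoms is $(W+1)^L=O(W^L)$. The same proof applies. ∎
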